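# Optimal Horizon-Free Upper Bounds for Calls via Convex Claims on Compounded Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust option bounds of Xue, Du, and Xu (2023) require a known cap on the quadratic variation of the stock, and they give no price when the cap may fail. In this paper the cap is removed. The stock may follow any positive path in discrete time, and the seller of a European call may hold a convex claim on the compounded variance, a version of realized variance that agrees with the usual one to first order. For every such claim we find the least capital that hedges the call for all numbers of trading dates, together with an explicit hedge. This gives the optimal horizon-free upper bound implied by the ask prices of finitely many such claims. We also extend the regret bound of Xue, Du, and Xu from linear to arbitrary convex functions of the quadratic variation, with a constant that is optimal for linearized regret. Under a cap, our results give a closed-form bound that is strictly below theirs at every strike.

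## Introduction

A European call with strike $K$ pays $(S_N-K)^+$, where $S_N$ is the stock price at expiration. Black and Scholes (1973) price it by fixing the dynamics of the stock. Robust pricing asks instead how much capital covers the payoff on every path in a large set. If all paths are allowed and only the stock and a bond are traded, the answer is the trivial bound $S_0$.

DeMarzo, Kremer, and Mansour (2006, 2016) obtain nontrivial bounds by capping the quadratic variation. When the sum of squared log returns is at most $q^2$, Xue, Du, and Xu (2023) bound the call price by

$$U_{XDX}=\inf_{\eta>0}S_0\exp\Big(\frac{\ln[1+(K/S_0)^\eta]}{\eta}+\frac{\eta q^2}{8}\Big)-K.\tag{1}$$

A cap is a strong assumption. No finite cap holds almost surely even for a discretely sampled geometric Brownian motion, and a generous cap makes the bound weak.

**Pricing and Learning.** Bound (1) comes from a learning strategy whose regret is at most a constant plus a linear function of the realized quadratic variation. We replace the linear function by an arbitrary convex function $F$ and ask for the best constant. In pricing, $F$ is the payoff of a variance claim held by the seller, and the constant is the further capital she needs. A cap corresponds to the special case in which a variance call struck at the cap is free.

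**Contributions.** Our main result is Theorem 5. For every nonzero convex $F\ge0$ with $F(0)=0$, and every strike, we construct a number $C_F(S_0)$ and a trading strategy with that initial capital such that

$$G_N+F(Q_N)\ge(S_N-K)^+$$

on every positive price path of every length. Here $G_N$ is the wealth of the strategy and $Q_N$ is the compounded variance defined in (5). No smaller capital works for all $N$. The number $C_F(S_0)$ is found from two scalar equations and a quadrature. Corollary 6 turns it into the optimal bound implied by ask prices. Some modification of the usual variance is unavoidable, since ordinary variance swaps and variance calls give only the trivial bound (Proposition 8).

Second, we improve the regret theorem behind (1). Theorem 1 allows any convex $F$, and for linear $F$ its constant is strictly smaller than the earlier one. Theorem 2 shows that the constant is the best horizon-free one for linearized regret, and gives a lower bound for the regret in wealth.

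Third, under a cap we obtain closed forms that strictly improve (1) at all strikes, and also improve the corresponding bound for average strike Asian calls (Theorems 9 and 10). We do not claim that these closed forms are exactly optimal for a cap on squared log returns. We give lower bounds that measure the gap.

**Related Literature.** DeMarzo, Kremer, and Mansour (2016) also solve for the optimal hedge under a cap, which cannot be beaten within that hypothesis. Our improvement lies in dispensing with the hypothesis. Abernethy, Frongillo, and Wibisono (2012) study a hedging game whose value tends to the Black–Scholes price.

The closest mathematical work is that of Stolyarov et al. (2021). They find sharp bounds for martingales with a uniformly bounded square function, including the additive analogue of the capped call problem. Their use of the tangent and cup geometry of Ivanisvili et al. (2016) guided our construction.

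Carr and Lee (2010) and Cox and Wang (2013) bound variance options by vanilla options when paths are continuous. Hobson and Klimmek (2012) treat variance swaps with jumps. They show that the definition of variance matters and that models with a single jump are extremal. Our lower bounds use models of that type. The link between rebalancing and variance goes back to Fernholz and Shay (1982).

Our learning strategy follows a regularized leader, and for linear $F$ it reduces to the standard quadratic regularizer (Shalev-Shwartz 2011). The passage between martingale inequalities and pathwise guarantees is developed by Beiglböck and Nutz (2014) and by Foster, Rakhlin, and Sridharan (2018). Osękowski (2005) proves the sharp martingale inequality for the concave function $\sqrt v$, which is outside our class.

## The $F$-Momentum Trading Strategy

There are $N$ periods, a bond with constant price $1$, and a stock with prices $S_n>0$. Trading is frictionless, and borrowing and short sales are allowed. Write $\pi_n=\ln(S_n/S_{n-1})$.

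A *profile* is a convex function $F:[0,\infty)\to[0,\infty)$ with $F(0)=0$ and $F\not\equiv0$. Every profile is nondecreasing, is Lipschitz on bounded sets, and grows at least linearly.

Let Strategies I and II be self-financing, with positive values $V_{n,I},V_{n,II}$ and log returns $\pi_{n,I},\pi_{n,II}$. Fix $x_1,x_2>0$ and put

$$y_n=\pi_{n,I}-\pi_{n,II},\qquad X_n=\ln\frac{x_1}{x_2}+\sum_{j\le n}y_j,\qquad q_n^2=\sum_{j\le n}y_j^2.$$

An investor starts with $G_0=1$. In period $n$ she places the fraction $w_n$ of her wealth in Strategy I and the rest in Strategy II. Her *regret* is

$$\mathrm{Reg}_N=\max\Big(\ln\frac{x_1V_{N,I}}{V_{0,I}},\ \ln\frac{x_2V_{N,II}}{V_{0,II}}\Big)-\ln G_N.$$

Replacing $\ln G_N$ by $\sum_n[w_n\pi_{n,I}+(1-w_n)\pi_{n,II}]$ gives the *linearized regret*

$$\mathrm{Lin}_N=\ln x_2+X_N^+-\sum_{n\le N}w_ny_n.$$

For weights in $[0,1]$, concavity of the logarithm gives $\mathrm{Reg}_N\le\mathrm{Lin}_N$.

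For $v,t\ge0$ and $p\in[0,1]$, define

$$\Psi_v(t)=\sup_{u\ge0}\big[\sqrt{tu}-F(v+u)\big],\qquad J(p,\xi)=\min\Big(\frac p\xi,\frac{1-p}\xi,\frac12\Big),$$

$$H_v(p)=\int_0^1\Psi_v\big(J(p,\xi)^2\big)\,d\xi.$$

The function $\Psi_v$ is finite and nondecreasing. It is concave because the bracket is jointly concave in $(t,u)$. It is continuous because $p\mapsto\Psi_v(p^2)$ is finite and convex on $\mathbb R$. Hence $H_v$ is continuous, and $H_v(0)=H_v(1)=-F(v)$.

The *$F$-momentum strategy* chooses

$$w_n\in\arg\max_{p\in[0,1]}\big[pX_{n-1}+H_{q_{n-1}^2}(p)\big].$$

**Theorem 1.** *For every profile $F$, every $N$ and every path, the $F$-momentum strategy satisfies*

$$\mathrm{Reg}_N\le\mathrm{Lin}_N\le\Lambda_F+F(q_N^2),\qquad \Lambda_F=\max_{p\in[0,1]}\big[p\ln x_1+(1-p)\ln x_2+H_0(p)\big].$$

*Proof.* Let $p,p'\in[0,1]$ and $\delta=p'-p$. We first show that

$$\int_0^1\Psi_v\big(J(p',\xi)^2+\delta^2\big)\,d\xi\le H_v(p)+H_v'(p;\delta),\tag{2}$$

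where $H_v'(p;\delta)$ is the one-sided derivative in the direction $\delta$, possibly $+\infty$.

For $c>0$, put $f_c(p)=\int_0^1\min(J(p,\xi)^2,c^2)\,d\xi$. Integration gives

$$f_c(p)=\begin{cases}c^2-\big((c-\min(p,1-p))^+\big)^2,&c<1/2,\\ p(1-p),&c\ge1/2.\end{cases}$$

Each $f_c$ is concave and continuously differentiable. We claim that

$$\min\big(c^2,\ f_c(p')+\delta^2\big)\le f_c(p)+f_c'(p)\delta.\tag{3}$$

If $c\ge1/2$, the right side equals $f_c(p')+\delta^2$. Otherwise assume $p\le1/2$ by symmetry. There are three cases.

- If $p\ge c$, the right side equals $c^2$.
- If $p<c$ and $p'\le c$, it equals $f_c(p')+\delta^2$.
- If $p<c<p'$, it exceeds its value at $p'=c$, which is $c^2+(c-p)^2$.

This proves (3).

By concavity, $\Psi_v(t)=\Psi_v(0)+\int\min(t,c^2)\,\mu(dc)$ on $[0,2]$ for a nonnegative measure $\mu$. Thus $H_v=\Psi_v(0)+\int f_c\,\mu(dc)$. The integral over $\xi$ of $\min(J(p',\xi)^2+\delta^2,c^2)$ is at most the left side of (3). Integrating (3) against $\mu$ therefore gives (2). The derivative passes through the integral by monotone convergence of the difference quotients.

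Now let $U(x,v)=\max_p[px+H_v(p)]$, and let $p$ be a maximizer. Then $\delta x+H_v'(p;\delta)\le0$. For any real $y$, the Cauchy–Schwarz inequality $\delta y+\sqrt{tu}\le\sqrt{(t+\delta^2)(u+y^2)}$ yields

$$\delta y+\Psi_{v+y^2}(t)\le\Psi_v(t+\delta^2).$$

Together with (2), this gives

$$p'(x+y)+H_{v+y^2}(p')\le p(x+y)+\delta x+H_v(p)+H_v'(p;\delta)\le U(x,v)+py.$$

Maximizing over $p'$ shows that $U(x+y,v+y^2)\le U(x,v)+py$. Summing over the periods,

$$X_N^+-F(q_N^2)\le U(X_N,q_N^2)\le U(X_0,0)+\sum_nw_ny_n,$$

where the first inequality uses $p\in\{0,1\}$. Finally, $\Lambda_F=\ln x_2+U(X_0,0)$. $\square$

For $F(v)=\eta v/8$ we have $H_0(p)=2p(1-p)/\eta$. Theorem 1 of Xue, Du, and Xu (2023) has this profile and the constant

$$\frac{\ln(x_1^\eta+x_2^\eta)}\eta=\max_p\Big[p\ln x_1+(1-p)\ln x_2+\frac{\mathrm{Ent}(p)}\eta\Big],\tag{4}$$

where $\mathrm{Ent}(p)=-p\ln p-(1-p)\ln(1-p)$. On $(0,1)$ we have $\mathrm{Ent}(p)>2p(1-p)$, and (4) exceeds the values at both endpoints. So $\Lambda_F$ is strictly smaller than (4).

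**Theorem 2.** *Let $F$ be a profile, and let Strategies I and II be the stock and the bond.*

*(i) If some strategy guarantees $\mathrm{Lin}_N\le c+F(q_N^2)$ on all paths, for each $N$, then $c\ge\Lambda_F$.*

*(ii) If the same holds with $\mathrm{Reg}_N$ in place of $\mathrm{Lin}_N$, then $c\ge\Lambda_{\tilde F}$, where $\tilde F(v)=F(v)+v/8$.*

*Proof.* (i) By symmetry assume $X_0\le0$, so that $\Lambda_F$ is attained at some $p\le1/2$. If $p=0$, use the constant path. Otherwise put $h=(1/2-p)/(N-1)$ and $u_j=p+jh$. Choose $d_j\ge0$ with $\Psi_0(u_j^2)=u_jd_j-F(d_j^2)$. These numbers are bounded uniformly in $N$, since $F(d_j^2)\le d_j/2$.

Draw a random path as follows. In period $j+1<N$, the increment is $d_jh/u_j$ with probability $u_j/u_{j+1}$. Otherwise it is $-d_j$, and the path is frozen from then on. A path not yet frozen moves by $\pm d_{N-1}$ in period $N$, with equal probabilities.

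All increments have conditional mean zero, so $\mathbb E\sum w_ny_n=0$. With probability $p$ the upper move is taken in every period, so

$$\mathbb EX_N^+\ge p\Big(X_0+\sum_{j<N-1}\frac{d_jh}{u_j}+d_{N-1}\Big).$$

Freezing in period $j+1<N$ has probability $ph/(u_ju_{j+1})\le ph/u_j^2$. The small increments contribute $O(1/N)$ to $q_N^2$. Hence

$$c-\ln x_2\ge\mathbb E[X_N^+-F(q_N^2)]\ge pX_0+p\sum_{j<N-1}\frac{\Psi_0(u_j^2)}{u_j^2}h+2p\Psi_0(\tfrac14)-O(1/N).$$

The substitution $u=p/\xi$ shows that the right side tends to $pX_0+H_0(p)$.

(ii) Whenever the logarithm is defined, $\ln(1-w+we^y)\le wy+y^2/8$. This is Hoeffding's lemma for $w\in[0,1]$, and it follows from Bernoulli's inequality for other $w$. So $\mathrm{Lin}_N\le\mathrm{Reg}_N+q_N^2/8$, and (i) applies to $\tilde F$. $\square$

## The Robust Pricing of European Options

To obtain exact prices we work with wealth itself and do not linearize. From now on $q_n^2=\sum_{j\le n}\pi_j^2$. The *compounded variance* is

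$$Q_n=4\Big[\prod_{j\le n}\cosh^2\frac{\pi_j}2-1\Big].\tag{5}$$

Since $1+u^2\le\cosh^2u\le e^{u^2}$,

$$q_n^2\le Q_n\le4\big(e^{q_n^2/4}-1\big).\tag{6}$$

A single move by the factor $z$ has compounded variance $\chi(z)=z+1/z-2$.

The portfolio that starts with $\sqrt{S_0}$ and always keeps half of its wealth in the stock has value

$$W_n=\sqrt{S_0}\prod_{j\le n}\frac{1+e^{\pi_j}}2=\sqrt{S_n(1+Q_n/4)}.$$

For $k>0$, define

$$M_k(S,Q)=\frac{S+k}{2\sqrt k}-\sqrt{S(1+Q/4)}=\sqrt S\Big[\cosh\Big(\frac12\ln\frac Sk\Big)-\sqrt{1+Q/4}\Big].\tag{7}$$

Then $M_k(S_n,Q_n)$ is the value of a self-financing portfolio. Our hedge is built from these portfolios.

### Construction of the Bound

Fix a strike $K>0$ and a profile $F$. Let $\ell=\lim_{v\to\infty}F(v)/v\in(0,\infty]$. For $a>-\ell$, put

$$\varphi(a)=\max_{z>0}\big[a(1-z)-F(\chi(z))\big].$$

The bracket is concave in $z$ and tends to $-\infty$ at both ends. The function $\varphi$ is finite, convex and nonnegative. It satisfies $\varphi(0)=0$, and $\varphi(a)\le a$ for $a\ge0$.

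**Lemma 3.** *For $a>-\ell$ with $a\ne0$, the maximizer $z=z(a)$ is unique, and $a=m(z^{-2}-1)$ for a subgradient $m=m(a)>0$ of $F$ at $\chi(z)$. On each side of $0$, both $m$ and $|z-1|$ are locally Lipschitz nondecreasing functions of $|a|$, and $\varphi'=1-z$. With $\tau(a)=m(1+1/z)$,*

$$\varphi(a)+a\Big(\frac Sk-1\Big)+\frac{4\tau(a)}{\sqrt k}M_k(S,Q)\ge-F(Q)\qquad(k,S>0,\ Q\ge0).\tag{8}$$

*Proof.* The function $F\circ\chi$ has derivative zero at $1$, so $z\ne1$. The formula for $a$ is then the first-order condition.

Moving $z$ away from $1$ on either side strictly increases $\chi(z)$ and $|z^{-2}-1|$. It cannot decrease $m$, so it strictly increases $|a|$. For fixed $z$, $m$ is proportional to $|a|$. This proves uniqueness and monotonicity.

In the identity $\ln|a|=\ln m+\ln|z^{-2}-1|$, both terms on the right are nondecreasing in $|a|$. Each is therefore 1-Lipschitz in $\ln|a|$. The envelope theorem gives $\varphi'=1-z$.

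For (8), scale to $k=1$ and put $\omega=1+1/z$. Then $\tau=m\omega$ and $a+2\tau=m\omega^2$. The left side of (8) is

$$\varphi(a)-a+2\tau+m\omega^2S-4m\omega\sqrt{S(1+Q/4)}\ \ge\ \varphi(a)-a+2\tau-4m-mQ.$$

The last expression equals $-F(\chi(z))-m(Q-\chi(z))$, which is at least $-F(Q)$ by convexity. $\square$

Next we match a positive value of $a$ with a negative one. On $(0,\infty)$ the functions $m$ and $1/z$ are nondecreasing and together determine $a$. So $\tau$ is continuous, strictly increasing and unbounded there.

For $0<b<\ell$, let $\alpha(b)>0$ solve $\tau(\alpha)=\tau(-b)$, and set $\alpha(b)=0$ if $\tau(-b)\le\tau(0+)$. Define

$$\kappa(b)=\alpha(b)+b+\varphi(-b)-\varphi(\alpha(b)).$$

Both functions are continuous, and $\kappa(b)\ge b+\varphi(-b)$.

Moreover $\kappa(0+)=0$. To see this, suppose $\alpha(b)>0$, and let $(z_1,m_1)$ and $(z_2,m_2)$ belong to $\alpha(b)$ and $-b$. Since $z_1<1<z_2$, equality of the two values of $\tau$ forces $m_1<m_2$. Hence $\chi(z_1)\le\chi(z_2)$, that is, $1/z_1\le z_2$. The identity $a=\tau(1/z-1)$ now gives $\alpha(b)\le bz_2$, which tends to $0$ with $b$.

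There are two cases.

- **Regular case.** The equation $\kappa(b)=K$ has a root in $(0,\ell)$. Let $b^*$ be any root. This case always occurs when $\ell>K$.
- **Boundary case.** We have $\kappa<K$ on $(0,\ell)$. Then $\ell\le K$ and $\varphi(-b)$ is bounded. Since $b=m(1-z^{-2})$ and $m\le\ell$, letting $b\uparrow\ell$ gives $z(-b)\to\infty$ and $\tau(-b)\to\ell$. Set $b^*=\ell$, and define $\varphi(-\ell)$, $\tau(-\ell)$, $\alpha(\ell)$ and $\kappa(\ell)$ as limits. Inequality (8) persists at $a=-\ell$.

In both cases put

$$a^*=\alpha(b^*),\qquad s^*=a^*+b^*,\qquad s^{**}=s^*\exp\frac{K-\kappa(b^*)}{b^*}.$$

In the regular case $s^{**}=s^*$. We define $C=C_F$, and with it $P(s)=C(s)-s+K$, in three pieces:

$$\begin{aligned}
C(s)&=\varphi(a)&&\text{at }s=s^*\exp\Big(-\int_a^{a^*}\frac{\varphi'(u)}u\,du\Big),\quad0<a\le a^*,\\
P(s)&=\varphi(-b^*)+b^*\ln(s^{**}/s)&&\text{for }s^*\le s\le s^{**},\\
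P(s)&=\varphi(a)&&\text{at }s=s^{**}\exp\Big(\int_{-b^*}^a\frac{\varphi'(u)}u\,du\Big),\quad-b^*\le a<0.
\end{aligned}\tag{9}$$

The integrands are positive, so $s$ increases with $a$ on the first and third pieces. The last integral converges at $-b^*$ because $\varphi(-b^*)$ is finite. Below the interval covered by (9) set $C=0$, and above it set $P=0$. We call these two possibly empty intervals the *outer ranges*.

Write $a(s)$ for the parameter in (9), with $a(s)=-b^*$ on $[s^*,s^{**}]$. Let $\theta(s)=4\tau(a(s))/\sqrt s$, and let $\theta=0$ on the outer ranges.

**Lemma 4.** *The function $C$ is convex. Its derivative is locally absolutely continuous, with $C''(s)=\theta(s)/(4s^{3/2})$ almost everywhere. We have $C,C',P\ge0$ and $P'\le0$. The function $\theta$ is nondecreasing on $(0,s^*]$ and nonincreasing on $[s^*,\infty)$.*

*Proof.* From (9), $sC'=a$ on the first piece and $sP'=a$ on the other two. The values match at $s^*$ by the definition of $\kappa$, and the slopes match because $s^*=a^*+b^*$. Values and slopes also match at $s^{**}$, and at the outer ranges, where $a\to0$.

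On the first and third pieces, $d\ln s=(1-z)\,d\ln|a|$. Hence

$$s^2C''=\frac a{1-z}-a=\tau(a).$$

If the middle piece has positive length, then $s^2C''=\ell=\tau(-\ell)$ there. This proves convexity and the formula for $C''$. The signs of $C,C'$ are clear on $(0,s^*]$, and those of $P,P'$ on $[s^*,\infty)$. Convexity extends them to all $s$.

On the first and third pieces, differentiating $a=m(z^{-2}-1)$ gives

$$d\ln s=(1-z)\,d\ln m+2\,d\ln(1+1/z).$$

Since $\theta=4m(1+1/z)/\sqrt s$, it follows that

$$d\ln\theta=\frac{1+z}2\,d\ln m.$$

As $s$ moves toward $s^*$, $|a|$ increases, so $m$ and $\theta$ do not decrease. On a middle piece of positive length, $\theta=4\ell/\sqrt s$. Finally, $\theta$ is continuous where two pieces of (9) meet, and it vanishes on the outer ranges. $\square$

### Optimal Upper Bounds for European Call Options

Let $\Pi_N(F)$ be the infimum of the initial capitals of self-financing strategies in the stock and the bond that satisfy

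$$G_N+F(Q_N)\ge(S_N-K)^+\tag{10}$$

on all positive price paths of length $N$ starting at $S_0$.

**Theorem 5.** *Let $F$ be any profile and let $S_0,K>0$. A single strategy with initial capital $C_F(S_0)$ satisfies (10) for every $N$ and every positive path. Moreover,*

$$\sup_N\Pi_N(F)=\lim_{N\to\infty}\Pi_N(F)=C_F(S_0).$$

*In the regular case, $C_F(S_0)-\Pi_N(F)=O(1/N)$ for fixed $F$, $S_0$ and $K$.*

*Proof.* **A family of portfolios.** For $k>0$, put

$$A_k(S,Q)=C(k)+C'(k)(S-k)+\theta(k)M_k(S,Q).$$

Equivalently,

$$A_k-(S-K)=P(k)+P'(k)(S-k)+\theta(k)M_k.$$

Inequality (8) gives

$$A_k\ge-F(Q)\quad(k\le s^*),\qquad A_k\ge S-K-F(Q)\quad(k\ge s^*).\tag{11}$$

Two situations need a comment. On the outer ranges, $A_k$ equals $0$ or $S-K$, and (11) is immediate. If $k=s^*$ and $a^*=0$, the first inequality follows by letting $a\downarrow0$ in (8), because $0<\tau(-b^*)\le\tau(0+)$ and $F\ge0$.

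We have $\partial_kM_k=(k-S)/(4k^{3/2})$. By Lemma 4, $C''(k)(S-k)+\theta(k)\,\partial_kM_k=0$ almost everywhere. Integration by parts then gives

$$A_{k'}-A_k=\int_k^{k'}M_u\,d\theta(u)\qquad(k<k').\tag{12}$$

**The hedge.** Let $I_n=\{k>0:M_k(S_n,Q_n)\le0\}$. By (7), this is a compact interval containing $S_n$, and $I_0=\{S_0\}$. For $n\ge1$ it also contains $S_{n-1}$, because $1+Q_n/4\ge\cosh^2(\pi_n/2)$. Therefore $D_n=I_0\cup\dots\cup I_n$ is a compact interval.

Let $k_n$ be the point of $D_n$ nearest to $s^*$. Start with $G_0=C(S_0)=A_{k_0}(S_0,0)$. In period $n$, hold

$$C'(k_{n-1})+\frac{\theta(k_{n-1})}2\Big(\frac1{\sqrt{k_{n-1}}}-\frac{W_{n-1}}{S_{n-1}}\Big)$$

shares. This is the stock position of the portfolio $A_{k_{n-1}}$, so

$$G_n-G_{n-1}=A_{k_{n-1}}(S_n,Q_n)-A_{k_{n-1}}(S_{n-1},Q_{n-1}).$$

The sequence $k_n$ moves monotonically toward $s^*$. Every $u$ strictly between $k_{n-1}$ and $k_n$ lies in $D_n\setminus D_{n-1}\subset I_n$, so $M_u(S_n,Q_n)\le0$. By Lemma 4, $\theta$ does not decrease in the direction of the move. Thus (12) gives $A_{k_n}(S_n,Q_n)\le A_{k_{n-1}}(S_n,Q_n)$. By induction,

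$$G_N\ge A_{k_N}(S_N,Q_N).$$

It remains to compare the right side with the payoff.

- If $k_N=s^*$, both inequalities in (11) apply, and (10) follows.
- If $k_N<s^*$, then $k_N=\max D_N$. So $k_N\ge S_N$ and $M_{k_N}(S_N,Q_N)\ge0$. Since $P\ge0$ and $P'\le0$, we get $A_{k_N}\ge S_N-K$. By (11), also $A_{k_N}\ge-F(Q_N)$. These imply (10).
- If $k_N>s^*$, then $k_N=\min D_N\le S_N$ and $M_{k_N}(S_N,Q_N)\ge0$. Since $C,C'\ge0$, we get $A_{k_N}\ge0$. The second inequality in (11) completes (10).

**The lower bound.** Every finitely supported positive martingale starting at $S_0$ satisfies

$$\Pi_N(F)\ge\mathbb E\big[(S_N-K)^+-F(Q_N)\big].\tag{13}$$

If $S_0$ is in an outer range, the constant path suffices. Otherwise let $N\ge2$ and $s_j=S_0(s^*/S_0)^{j/(N-1)}$.

Consider first the regular case. From $s_j$ with $j<N-1$, the price either steps to $s_{j+1}$, or jumps to $z(a(s_j))s_j$ and stays there. If $S_0=s^*$, it simply waits. In the last period, a price that has reached $s^*$ jumps to $z(a^*)s^*$ or $z(-b^*)s^*$. If $a^*=0$, it stays at $s^*$ instead. At every branching the two successors lie on opposite sides of the current price, so suitable probabilities make the price a martingale.

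Let $\zeta$ be the ratio of the jump, with $\zeta=1$ if there is none. Put $Y=(S_N-K)^+-F(\chi(\zeta))$. Each jump ratio is a maximizer for the corresponding $a$, so $-F(\chi(\zeta))=\varphi(a)+a(\zeta-1)$. Bound the call payoff below by $0$ after a downward jump and by $S_N-K$ after an upward jump. For a jump from $s$, this gives

$$Y\ge C(s)+C'(s)(\zeta s-s).\tag{14}$$

If there is no jump, then $Y\ge0=C(s^*)$. Applying convexity of $C$ to the preceding steps, we obtain on every path

$$Y\ge C(S_0)+\sum_nC'(S_{n-1})(S_n-S_{n-1}).$$

Hence $\mathbb EY\ge C(S_0)$. Also,

$$4+Q_N\le(4+\chi(\zeta))\exp\frac{\ln^2(s^*/S_0)}{4(N-1)},$$

and $\chi(\zeta)$ is bounded uniformly in $N$. So $F(Q_N)\le F(\chi(\zeta))+O(1/N)$, and (13) gives $\Pi_N(F)\ge C(S_0)-O(1/N)$.

In the boundary case, fix $Z>1$. Replace every upward ratio larger than $Z$, including $z(-\ell)=\infty$, by $Z$. Consider such a jump from $s$, and put $b=-a(s)$. The concave function $b(z-1)-F(\chi(z))$ vanishes at $1$ and is nondecreasing on $[1,Z]$. So (14) fails by at most $P(s)\le P(s^*)\le K$.

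These jumps end at or above $Zs^*$, so their total probability is at most $S_0/(Zs^*)$. Therefore

$$\liminf_N\Pi_N(F)\ge C(S_0)-\frac{KS_0}{Zs^*}.$$

Letting $Z\to\infty$ finishes the proof. $\square$

Call a finitely supported positive martingale of any finite length, started at $S_0$, a *model*. The proof shows that $C_F(S_0)$ is the supremum over models of the right side of (13). This remains true for $F\equiv0$ if we set $C_0(S_0)=S_0$.

**Corollary 6.** *Let $F_1,\dots,F_d$ be profiles, and suppose the claims $F_i(Q_N)$ can be bought at prices $\rho_i>0$. In the absence of arbitrage, the call price is at most*

$$U^*=\min_{\lambda\in[0,\infty)^d}\Big[C_{\sum_i\lambda_iF_i}(S_0)+\sum_i\lambda_i\rho_i\Big].$$

*Moreover, $U^*$ is the supremum of $\mathbb E(S_N-K)^+$ over models with $\mathbb EF_i(Q_N)\le\rho_i$ for all $i$. Thus no smaller bound holds for all $N$.*

*Proof.* The bound follows from Theorem 5. After extending paths by constants, the models form a convex set of laws. The objective and the constraints are linear on this set, and the objective is at most $S_0$. The constant model satisfies all constraints strictly. By Lagrange duality under Slater's condition, the constrained supremum equals

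$$\min_{\lambda\ge0}\ \sup_{\text{models}}\mathbb E\Big[(S_N-K)^+-\sum_i\lambda_i\big(F_i(Q_N)-\rho_i\big)\Big]=U^*.\qquad\square$$

For a variance call, the construction gives a closed form. With $x=\ln(S_0/K)$ and $0<t<1$, put

$$B(t)=(S_0-K)^++t\max(S_0,K)\exp\Big(-\frac{1+t}{2t}|x|\Big).$$

**Corollary 7.** *Let $\bar Q>0$, $t=\sqrt{\bar Q/(4+\bar Q)}$ and $\lambda\ge K(1-t)(1+t)^2/(8t)$. For $F(v)=\lambda(v-\bar Q)^+$ we have $C_F(S_0)=B(t)$. In particular, if $(Q_N-\bar Q)^+$ can be bought at price $\rho$, the call is worth at most $B(t)+\lambda\rho$.*

*Proof.* Write $t=\tanh(y/2)$, so that $\chi(e^{\pm y})=\bar Q$. The first-order condition gives

- $z(a)=e^{-y}$ and $\varphi(a)=a(1-e^{-y})$ for $0<a\le\lambda(e^{2y}-1)$;
- $z(-b)=e^y$ and $\varphi(-b)=b(e^y-1)$ for $0<b\le\lambda(1-e^{-2y})$.

The condition on $\lambda$ places $b^*=K/(1+e^y)$ and $a^*=e^yb^*$ in these ranges. They satisfy $\tau(a^*)=\tau(-b^*)$ and $\varphi(a^*)=\varphi(-b^*)=Kt$, so $\kappa(b^*)=s^*=K$. Now (9) gives

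$$C(s)=Kt\,(s/K)^{\frac{1+t}{2t}}\quad(s\le K),\qquad P(s)=Kt\,(s/K)^{-\frac{1-t}{2t}}\quad(s\ge K).\qquad\square$$

The next result explains why the claims are written on $Q_N$ and not on $q_N^2$.

**Proposition 8.** *Let $f\ge0$ be nondecreasing, with $f(0+)=0$ and $e^{-y}f(y^2)\to0$ as $y\to\infty$. The least capital that hedges $(S_N-K)^+-f(q_N^2)$ for all $N$ and all positive paths is $S_0$.*

*Proof.* One share suffices. Conversely, fix $\varepsilon\in(0,S_0)$ and $y>1$. Consider the martingale that descends from $S_0$ to $\varepsilon$ in $N$ equal logarithmic steps, unless at some step it jumps by the factor $e^{y-1}$ and freezes. A jump has probability at most $\beta=S_0e^{1-y}/\varepsilon$.

For large $N$, we have $q_N^2\le y^2$ on paths with a jump and $q_N^2=O(1/N)$ on the remaining path. Since $(S_N-K)^+=S_N-\min(S_N,K)$, the expected payoff is at least

$$S_0-\varepsilon-\beta\big(K+f(y^2)\big)-f(O(1/N)).$$

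Let $N\to\infty$, then $y\to\infty$, then $\varepsilon\to0$. $\square$

### Comparison with (Xue, Du, and Xu 2023)

Suppose now that all paths satisfy $q_N^2\le q^2$, where $q>0$. Besides (1), the closed-form benchmark is the bound of DeMarzo, Kremer, and Mansour (2016),

$$U_{DKM}=\max(S_0,K)\exp\Big(\frac{\sqrt{x^2+2q^2}-|x|}2\Big)-K.$$

**Theorem 9.** *Let $t_q=\sqrt{1-e^{-q^2/4}}$. Under the cap, the call price is at most $B(t_q)$, and $B(t_q)<\min(U_{XDX},U_{DKM})$ for all $S_0,K,q>0$. Any capital that hedges the call for all $N$ and all paths obeying the cap is at least $B(\tanh(q/2))$.*

*Proof.* Apply Corollary 7 with $\bar Q=4(e^{q^2/4}-1)$. By (6), the variance call pays nothing on capped paths. This gives the upper bound.

For the comparison, put $g=\frac12(\sqrt{x^2+q^2}-|x|)$. Since $t_q<q/2$,

$$t_q\exp\Big(-\frac{1+t_q}{2t_q}|x|\Big)\le\frac q2e^{-|x|/q}\le\frac q2e^{-\operatorname{arsinh}(|x|/q)}=g.$$

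Thus $B(t_q)+K<\max(S_0,K)e^g<U_{DKM}+K$. By (4), for every $\eta>0$,

$$\begin{aligned}\frac{\ln(1+e^{-\eta|x|})}\eta+\frac{\eta q^2}8&\ge\max_p\Big[-p|x|+\frac{2p(1-p)}\eta+\frac{\eta q^2}8\Big]\\&\ge\max_p\Big[-p|x|+q\sqrt{p(1-p)}\Big]=g.\end{aligned}$$

Hence $U_{XDX}+K\ge\max(S_0,K)e^g$ as well.

For the lower bound, take $0<y<q$. Use the models from the proof of Theorem 5, for the profile of Corollary 7 with $t=\tanh(y/2)$. Their jumps have logarithmic size $y$, so they obey the cap for large $N$. In these models $Y=(S_N-K)^+$, and $\mathbb EY\ge B(\tanh(y/2))$. Let $y\uparrow q$. $\square$

## Extension to Asian Options

An average strike call pays $(S_N-\bar S_N)^+$, where $\bar S_N=\frac1{N+1}\sum_{n=0}^NS_n$. We use the reference strategies of Xue, Du, and Xu (2023). Strategy I buys one share and sells $1/(N+1)$ of a share at each date $0,\dots,N$, so it ends with $\bar S_N$. Strategy II holds one share throughout.

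**Theorem 10.** *Let $F$ be a profile, and construct $C_F$ with strike $1$. The capital $S_0C_F(1)$ suffices to guarantee*

$$G_N+\bar S_NF(Q_N)\ge(S_N-\bar S_N)^+$$

*on every positive path. Under the cap $q_N^2\le q^2$, the least capital that hedges the option on all capped paths lies between $\frac N{N+1}S_0\tanh(q/2)$ and $S_0t_q$.*

*Proof.* Use $V_{n,I}$ as the unit of account. The relative price $S_n/V_{n,I}$ starts at $1$. Since $\pi_{n,I}$ lies between $0$ and $\pi_n$, the log returns of the relative price have size at most $|\pi_n|$. Its compounded variance is therefore at most $Q_N$. Apply Theorem 5 to it and multiply by $V_{N,I}=\bar S_N$.

The bound $S_0t_q$ follows from Corollary 7 and (6). For the lower bound, keep the price constant until the last period, and then move it by $e^{\pm q}$ with martingale probabilities. The payoff is $\frac N{N+1}(S_N-S_0)^+$, whose mean is $\frac N{N+1}S_0\tanh(q/2)$. $\square$

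Since $t_q<q/2$, the upper bound is strictly below the bound $S_0(e^{\sqrt{(\ln2)/2}\,q}-1)$ in Theorem 6 of Xue, Du, and Xu (2023).

## Numerical Examples

We first work out Corollary 6 for the linear claim $Q_N$ bought at price $\rho$. For $F(v)=\lambda v$ with $\lambda>K/2$, we have $m\equiv\lambda$, $a^*=0$ and $s^*=K-K^2/(4\lambda)$. Formula (9) becomes

$$P(s)=\frac{\big((K-\sqrt{ss^*})^+\big)^2}{K-s^*}\qquad(s\ge s^*).$$

The objective of Corollary 6 is convex in $\lambda$. With $\varepsilon=\rho/4$, its minimum is

$$U^*=\tfrac12\Big[S_0-K+\varepsilon K+\sqrt{(S_0-K-\varepsilon K)^2+4\varepsilon S_0K}\Big],$$

provided the minimizing value $s^*=S_0K^2/(U^*+K)^2$ exceeds $K/2$. This condition holds in all examples below.

Table 1 takes $S_0=100$. The four middle columns assume the cap $q=0.15$. The last column assumes no cap, and only that $Q_N$ can be bought at $\rho=0.15^2$.

| $K$ | $U_{DKM}$ | $U_{XDX}$ | $B(t_q)$ | Lower bound $B(\tanh\frac q2)$ | $U^*$, no cap |
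|---|---|---|---|---|---|
| 80 | 24.33 | 23.90 | 21.510 | 21.508 | 22.08 |
| 90 | 16.80 | 15.54 | 13.516 | 13.514 | 13.81 |
| 100 | 11.19 | 9.23 | 7.489 | 7.486 | 7.79 |
| 110 | 7.81 | 6.34 | 4.157 | 4.154 | 4.80 |
| 120 | 5.99 | 5.20 | 2.429 | 2.426 | 3.54 |

Table 1: Bounds for European calls.

In these examples $B(t_q)$ is within $0.004$ of the best horizon-free bound under the cap. The bound that uses no cap is still below both earlier closed forms. If $Q_N$ is offered at $0.10^2$, the at-the-money bound falls to $5.13$. By Theorem 9, no horizon-free bound based only on the cap $q=0.15$ can go below $7.48$.

## Conclusions

We have determined the horizon-free cost of hedging a European call with any convex claim on compounded variance, with no restriction on the positive price path. This yields the optimal bound implied by finitely many ask prices. We have also found the optimal horizon-free constant for linearized regret under every convex profile.

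Both results use convexity. Short positions in variance calls lead to nonconvex profiles, which our constructions do not cover. For the regret in wealth, the best constant lies between $\Lambda_{\tilde F}$ and $\Lambda_F$, and we have not closed that gap.
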